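# Stochastic Localization Can Destroy Isoperimetry: Lower Bounds for Drift Estimation in SLIPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampler SLIPS simulates Stochastic Localization and estimates its drift by ergodic averages of a warm-started Markov chain. Kellermann [Kel26] proved a total variation guarantee that assumes these estimates to be accurate, and asked for bounds on them that are not exponential in the dimension $d$. We show that the exponential dependence can occur even when the target and the initialization are easy. We construct a smooth target whose early marginals are strongly log-concave and whose early posteriors satisfy a dimension-free log-Sobolev inequality for every observation. Typical later posteriors nevertheless have Poincaré constant $\kappa^{\Omega(d)}$, where $\kappa$ is the condition number of the target. An average over $\kappa^{\Omega(d)}$ MALA steps, with any step size and started from an exact sample, is essentially no more accurate than that one sample. Under an exponential hardness assumption for sparse noisy parities, a second target defeats every estimator of subexponential cost.

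## 1 Introduction

We study the problem of sampling from $\pi\propto e^{-f}$ on $\mathbb R^d$. Suppose that $\|\nabla^2f\|\le L$ and that $\pi$ satisfies a log-Sobolev inequality (LSI) with constant $C_{\rm LS}$. Langevin Monte Carlo then samples from $\pi$ at a cost polynomial in $d$ and in the condition number $\kappa=LC_{\rm LS}$ [VW19].

Diffusion-based Monte Carlo samplers, such as SLIPS [GNGD24] and Reverse Diffusion Monte Carlo (RDMC) [HDH+24], aim to go beyond this class. They simulate Stochastic Localization [Eld13], or an equivalent diffusion. Its drift is a posterior expectation, which they estimate by MCMC. Kellermann [Kel26] showed that SLIPS needs a number of discretization steps nearly linear in $d$, provided the initialization and the drift estimates are accurate. The available bounds on these estimates cost exponential time, and removing this dependence is posed as a problem in [Kel26, Remark 3.4 and Section 6].

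Some hypothesis is needed, since general smooth targets require exponentially many queries [HZ25]. The design of SLIPS suggests one: the first posterior and the first marginal should be easy to sample. Later posteriors carry a stronger Gaussian factor and are expected to be easier, and each chain receives a warm start from its predecessor [Kel26, Section 2.2]. If "easy" means log-concave, later posteriors are indeed easy. We ask whether this remains true if "easy" means a dimension-free LSI.

Localization is commonly used in the opposite direction, to pass functional inequalities from the posteriors to the target [CE22], [HMRW24], [DLSS26]. In our direction, statistical physics predicts regimes where Langevin dynamics succeeds and denoising fails [GDKZ23]. Montanari and Vu [MV25] study targets that are easy to sample but conjecturally hard to denoise. To our knowledge, no lower bound of either kind has been proved for targets with bounded condition number.

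**Contributions.** We construct a target of bounded condition number, all of whose linear tilts and early posteriors satisfy a dimension-free LSI, but whose typical later posteriors have exponentially large Poincaré constant. We prove that the warm-started estimator of SLIPS then has essentially the largest possible error for $\kappa^{\Omega(d)}$ steps. This is the order of the cost of brute-force integration. These results are unconditional. Under a cryptographic assumption, we also prove an exponential lower bound for all estimators.

**Outline.** Section 2 recalls the estimator. Section 3 states the unconditional results and explains their proof. Section 4 treats arbitrary estimators. Section 5 compares our results with earlier work, and Section 6 concludes. The proofs are in the Appendix.

**Notation.** We write $\gamma$ for the standard Gaussian density and $\mathcal N(x,m,\tau)$ for the density of $\mathcal N(m,\tau I)$. Since $\pi$ is the target, the circle constant is written $\varpi=3.14\ldots$ We denote by $C_{\rm P}(\mu)$ and $C_{\rm LS}(\mu)$ the best constants in
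$$\operatorname{Var}_\mu F\le C_{\rm P}\,\mathbb E_\mu\|\nabla F\|^2,\qquad \operatorname{Ent}_\mu(F^2)\le 2C_{\rm LS}\,\mathbb E_\mu\|\nabla F\|^2 .$$
We use the Bakry–Émery criterion, Holley–Stroock perturbation, tensorization, Herbst's argument and the Brascamp–Lieb variance inequality as in [BGL14].

## 2 Drift estimation in SLIPS

### 2.1 Stochastic Localization

Let $X\sim\pi$, let $B$ be an independent Brownian motion, and set $Y_t=tX+B_t$ and $p_t=\operatorname{Law}(Y_t)$. The noise level $\sigma$ of [Kel26] only rescales time and observations, so we take $\sigma=1$. For $t\ge0$ and $y\in\mathbb R^d$, define
$$q_t(x|y)\propto\pi(x)\,e^{\langle y,x\rangle-t\|x\|^2/2},\qquad u_t(y)=\int x\,q_t(dx|y).$$
The measures $q_0(\cdot|y)$ are the linear tilts of $\pi$. The law of $X$ given $(Y_s)_{s\le t}$ is $q_t(\cdot|Y_t)$, and $u_t(Y_t)$ is the drift of $Y$. Differentiation gives
$$\nabla u_t(y)=\operatorname{Cov}q_t(\cdot|y)=I/t+\nabla^2\log p_t(y).\tag{1}$$

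### 2.2 The estimator

Fix a grid $0<t_0<\dots<t_K=T$, and write $\delta_k=t_{k+1}-t_k$ and $\mathcal H_k=(Y_{t_l})_{l\le k}$. In step $k$, SLIPS makes $M$ moves $X^k_0,\dots,X^k_M$ of the Metropolis adjusted Langevin algorithm (MALA) for $q=q_{t_k}(\cdot|Y_{t_k})$. The proposal from $x$ is $x+h\nabla\log q(x)+\sqrt{2h}\,\xi$, with $\xi\sim\gamma$. The estimate and the next starting point are
$$\hat u_k=\frac1M\sum_{j=1}^MX_j^k,\qquad X_0^{k+1}=X_M^k .$$
The step size $h>0$ may change with every move. It may depend on $\pi$ and $\mathcal H_k$, but not on the history of the chain.

As in [Kel26, Assumption 3.1], the chain is run along the exact process $Y$, with independent noise. The estimation error enters the total variation bound of [Kel26, Theorem 3.2] as $\sqrt{\mathcal E}$, where
$$\mathcal E=\sum_{k<K}\delta_k\,\mathbb E\|\hat u_k-u_{t_k}(Y_{t_k})\|^2 .$$
That assumption is printed with unsquared norms, but the proof uses it in the form $\mathcal E\le T\varepsilon_0^2$. This is the form we address. The guarantee is informative only if $\mathcal E<1$.

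## 3 Lower bounds for ergodic averages

For $\lambda>1$, put $\ell=\log\lambda$ and $r=\frac{\lambda-1}{\lambda+1}$. Consider the Poisson kernel
$$g(\theta)=\frac{\lambda}{\cos^2\theta+\lambda^2\sin^2\theta}=\sum_{j\in\mathbb Z}r^{|j|}e^{2ij\theta}.$$
It has period $\varpi$, mean $1$ and values in $[1/\lambda,\lambda]$. Given an orthogonal projection $P$ of $\mathbb R^d$, set $Q=I-P$ and
$$\pi(x)=\frac1Z\,\gamma(x)\,G(Ax),\qquad G(\theta)=\prod_{i=1}^dg(\theta_i),\qquad A=\ell P+\lambda^5Q.\tag{2}$$

### 3.1 Main results

Fix $\varepsilon\in(0,1)$. In this section, $c,C,\lambda_0,d_0$ are positive constants that depend only on $\varepsilon$.

**Theorem 3.1.** *For all $\lambda\ge\lambda_0$ and $d\ge d_0$, there is a projection $P$ such that the target $\pi=e^{-f}$ in (2) has the following properties.*

*(i) We have $\|\nabla^2f\|\le\lambda^{13}$, $\mathbb E\|X\|^2\le2d$ and $\mathbb E\|\nabla f(X)\|^2\le\lambda^{13}d$.*

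*(ii) For all $0\le t\le\sqrt{\log\lambda}$ and all $y\in\mathbb R^d$,*
$$C_{\rm LS}\big(q_t(\cdot|y)\big)\le\lambda^{14},\qquad \operatorname{Cov}q_t(\cdot|y)\preceq\frac{1+1/\lambda}{1+t}\,I .$$
*For $t>0$ in this range, $-\nabla^2\log p_t\succeq\frac1{2t(1+t)}I$.*

*(iii) For each $t\in[\log^4\lambda,\lambda]$, with probability at least $1-\lambda^{-cd}$,*
$$C_{\rm P}\big(q_t(\cdot|Y_t)\big)\ge\lambda^{cd}.$$

In particular $\kappa\le\lambda^{27}$. For fixed $\lambda$, the target meets the moment and Fisher information conditions of [Kel26, Corollary 3.3].

A large Poincaré constant does not by itself obstruct estimating a mean, nor does it rule out large Metropolis jumps. The next theorem deals with both points.

Let $s=t_{k_0}\in[\log^4\lambda,\lambda]$ be a grid point, and let $\mathcal K=\{k<K: s\le t_k\le\frac{33}{32}s\}$. Given $\mathcal H_{k_0}$, let the starting point $X_0^{k_0}$ have law $\mu$ and be independent of $(X,B)$. We measure its quality by
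$$\alpha=\frac1d\,\mathbb E\,\mathrm{KL}\big(\mu\,\|\,q_s(\cdot|Y_s)\big).$$

**Theorem 3.2.** *Consider the target of Theorem 3.1. Suppose that $M|\mathcal K|\le\lambda^{cd}$ and $\alpha\le c\log\lambda$. Then, for all step sizes and every $k\in\mathcal K$,*
$$\mathbb E\|\hat u_k-u_{t_k}(Y_{t_k})\|^2\ge(1-\varepsilon)\,e^{-C\alpha}\,\frac d{1+s}.$$
*If $T\ge2s$, then $\mathcal E\ge(1-\varepsilon)e^{-C\alpha}d/64$.*

**Remark 3.3.** The size of the error is sharp. For any target, if $\alpha=0$, Jensen's inequality bounds the error in step $k_0$ by $\mathbb E\|X-u_s(Y_s)\|^2\le d/s$.

The hypothesis on $\alpha$ is mild. The law $\mathcal N\big(\frac{Y_s}{1+s},\frac I{1+s}\big)$, which ignores $G$ altogether, already has $\alpha\le2\log\lambda$.

The exponent $d\log\lambda$ has the same order as that of plain importance sampling. Bounds of the following type are familiar, see [HRT24], [HZ25].

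**Proposition 3.4.** *If $\|\nabla^2f\|\le L$, then $u_t(Y_t)$ can be estimated with mean squared error at most $60\,d\,e^{-d/2}/t$ from $\lceil(50(1+L/t))^{d/2}\rceil$ evaluations of $f$.*

**Remark 3.5.** Our results concern the drift estimates, and hence the hypothesis of [Kel26]. They do not say that the output of SLIPS is wrong, since an inaccurate drift can produce correct samples [MV25].

They apply to runs that pass through the indicated times. Taking $t_0>L$ avoids these times, but leaves the whole non-log-concave part of the problem to the initialization. The constant $\lambda_0$ is very large, and we have not optimized it.

### 3.2 Proof strategy

In the coordinates $\theta=Ax$, the posterior is a Gaussian multiplied by peaks at the lattice $\varpi\mathbb Z^d$. The Gaussian has width $\ell/\sqrt{1+t}$ along the range of $P$ and width $\lambda^5/\sqrt{1+t}$ along the range of $Q$.

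At early times both widths are large, and the peaks average out wherever the Gaussian is centered. We turn this into an LSI with the covariance splitting of Bauerschmidt and Bodineau [BB19].

For $t\in[\ell^4,\lambda]$, the first width is small and the second is still large. The posterior then lives on the many lattice points near a translate of the range of $Q$. We choose this subspace at random, so that it contains no nearly sparse vectors, as in Kashin's theorem [Kas77]. It follows that no two of these points are at an intermediate distance. This is an overlap gap in the sense of [Gam21].

We take $P$ of rank $\lceil\varepsilon d/4\rceil$, so that $d':=\operatorname{rank}Q\ge(1-\varepsilon/3)d$. Lemma A.1 selects $P$, together with a constant $\rho=\rho(\varepsilon)\in(0,1/8]$. Put $\omega=\lambda^{-\rho d/20}$. For a fixed $s\in[\ell^4,\lambda]$, define
$$S=\Big\{x:\ \Big\|x-\frac{Y_s}s\Big\|^2\le\frac{\rho\ell d}{5s},\quad \#\big\{i:|\sin (Ax)_i|>\lambda^{-3/4}\big\}\le\frac{\rho d}4\Big\}.$$
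The first lemma says that this set carries almost all the mass and splits into clusters.

**Lemma 3.6.** *We have $\mathbb P(X\notin S)\le2\omega$. The set $S$ is a finite disjoint union of compact clusters. Points in the same cluster satisfy $\|A(x-x')\|\le\rho\sqrt d/4$, and points in different clusters satisfy $\|A(x-x')\|>\rho\sqrt d$.*

In particular,
$$\|Q(x-x')\|\le\lambda^{-5}\sqrt d\quad\text{within a cluster.}\tag{3}$$
The posterior as a whole is as spread out as a Gaussian. Write $\psi(\zeta)=\zeta-1+e^{-\zeta}$.

**Lemma 3.7.** *For $0\le\zeta\le\ell$,*
$$\mathbb E\sup_{z\in\mathbb R^d}q_s\Big(\Big\{x:\|Q(x-z)\|^2\le\frac{e^{-\zeta}d'}{1+s}\Big\}\,\Big|\,Y_s\Big)\le4\exp\Big(\frac d\lambda-\frac{d\,\psi(\zeta)}3\Big).$$

Small proposals are too short to reach another cluster, and large proposals miss the lattice.

**Lemma 3.8.** *Fix $Y_s$, a point $x\in S$, a step size $h>0$ and a vector $b$ with $\|b\|\le2\lambda^6\sqrt d$. The point $x+hb+\sqrt{2h}\,\xi$ lies in a cluster other than that of $x$ with probability at most $\omega$. Moreover, for $t\le2\lambda$,*
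$$\mathbb P\big(\|\nabla_x\log q_t(X|Y_t)\|>2\lambda^6\sqrt d\big)\le\omega .$$

These lemmas trap a stationary chain. The chain of SLIPS is not stationary, because its target moves. We restore stationarity by a change of measure in the spirit of Jarzynski's identity [Jar97]. Its cost depends on the length of the time window, but not on the number of grid points.

## 4 Lower bounds for arbitrary estimators

Theorem 3.2 leaves out cold starts, step sizes adapted to the chain, and other estimators. We cover these under a hardness assumption for sparse noisy parities. The assumption goes back to Alekhnovich [Ale03], and exponential versions are used in [ADI+17].

**Assumption 4.1.** *There are $\Delta,c_0>0$ such that the following holds for all large $n$, with $N=10^6n$. There are triples $J_1,\dots,J_N\subset\{1,\dots,n\}$, with each index in at most $\Delta$ of them, such that no randomized Boolean circuit of size $e^{c_0n}$ distinguishes*
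$$\Big(e_i\prod_{j\in J_i}s_j\Big)_{i\le N}$$
*from uniform signs with advantage $e^{-c_0n}$. Here all $s_j,e_i\in\{\pm1\}$ are independent, the $s_j$ are uniform, and $\mathbb P(e_i=-1)=1/4$.*

In dimension $d=n+N$, consider the probability density
$$\pi(v,w)=\gamma(v)\gamma(w)\prod_{i=1}^N\Big(1+\tfrac12\chi_i(v)\sin(aw_i)\Big),\qquad \chi_i(v)=\prod_{j\in J_i}\sin(a^2v_j).\tag{4}$$
Hiding bits in the phase of a periodically modulated Gaussian is an idea used in [GJP+24].

**Theorem 4.2.** *Under Assumption 4.1, there are constants $a,L,c>0$ such that, for all large $n$, the target $\pi=e^{-f}$ in (4) has the following properties.*

*(i) We have $\|\nabla^2f\|\le L$ and $\mathbb E\|X\|^2=d$. Moreover, $C_{\rm LS}(q_t(\cdot|y))\le L$ for all $0\le t\le a$ and all $y$.*

*(ii) For any grid and any $k$ with $a^2\le1+t_k\le2a^2$, every estimator $\hat u$ computed from the binary digits of $\mathcal H_k$ by a randomized circuit of size at most $e^{cd}$ satisfies*
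$$\mathbb E\|\hat u-u_{t_k}(Y_{t_k})\|^2\ge\frac{cd}{1+t_k}.$$

Thus $\mathcal E=\Omega(d)$ on every fine grid that crosses this window.

## 5 Comparison with RDMC and earlier hardness results

The guarantee for RDMC assumes LSIs for the posteriors and Lipschitz scores along the whole diffusion, see [Kel26, Section 5]. Neither follows from the same assumptions on the target. For the LSIs, this is Theorem 3.1(iii).

For the scores, let $\Gamma$ be the supremum of $\|\nabla u_t(y)\|$ over all $y$ and $t\in[\lambda,2\lambda^{13}]$. By (1), the variance identity of Stochastic Localization [CE22] gives, conditionally on $Y_\lambda$,
$$\frac d{dt}\,\mathbb E\operatorname{Var}_{q_t}F=-\mathbb E\|\operatorname{Cov}_{q_t}(F,x)\|^2\ge-\Gamma\,\mathbb E\operatorname{Var}_{q_t}F.$$
At time $2\lambda^{13}$, every posterior has Poincaré constant at most $1$. Hence $C_{\rm P}(q_\lambda(\cdot|Y_\lambda))\le e^{2\Gamma\lambda^{13}}$, which forces $\Gamma=\Omega(d)$ for fixed $\lambda$.

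The closest hardness result we know is that of Montanari and Vu [MV25], whose main example is a discrete law on sparse rank-one matrices.

| | Example of [MV25] | Theorem 3.2 | Theorem 4.2 |
|---|---|---|---|
| Bounded condition number | no | yes | yes |
| Estimators covered | all | warm-started MALA averages | all |
| Lower bound on the cost | superpolynomial | $\kappa^{\Omega(d)}$ | $e^{\Omega(d)}$ |
| Unproved hypothesis | yes | no | yes |

Huang, Montanari and Pham [HMP24] prove that a family of localization algorithms fails for certain spherical spin glasses. They do not prove fast mixing of Langevin dynamics in that regime.

Particular Gaussian tilts are also known to worsen isoperimetry. Chehab et al. [CKSV25] show this for geometric tempering, with a loss governed by a separation parameter of the target. Kook and Vempala [KV25], using an example of Bizeul, raise the variance of an isotropic convex body to order $d^{1/3}$. In Theorem 3.1 the condition number is fixed, the loss is exponential in $d$, and it occurs for typical observations.

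## 6 Conclusion

Log-concavity of the first posterior in SLIPS passes to all later posteriors. A dimension-free LSI does not, even if it holds for every observation and the first marginal is strongly log-concave. Warm starts do not repair this. A polynomial bound on the estimation error in [Kel26] therefore needs a hypothesis that also controls the intermediate posteriors. It remains open whether Theorem 3.2 has an unconditional analogue for arbitrary cold starts.

## References

[ADI+17] B. Applebaum, I. Damgård, Y. Ishai, M. Nielsen, L. Zichron. Secure arithmetic computation with constant computational overhead. CRYPTO, 2017.

[Ale03] M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.

[Bal89] K. Ball. Volumes of sections of cubes and related problems. Geometric Aspects of Functional Analysis, 1989.

[BB19] R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal., 2019.

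[BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[CE22] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS, 2022.

[CKSV25] O. Chehab, A. Korba, A. Stromme, A. Vacher. Provable convergence and limitations of geometric tempering for Langevin dynamics. ICLR, 2025.

[DLSS26] E. Davies, H. Lee, J. S. Sandhu, J. Shi. Weak Poincaré inequalities via approximate stochastic localization. arXiv:2607.08160.

[Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal., 2013.

[Gam21] D. Gamarnik. The overlap gap property: a topological barrier to optimizing over random structures. PNAS, 2021.

[GDKZ23] D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová. Sampling with flows, diffusion and autoregressive neural networks: a spin-glass perspective. arXiv:2308.14085.

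[GJP+24] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727.

[GNGD24] L. Grenioux, M. Noble, M. Gabrié, A. Durmus. Stochastic localization via iterative posterior sampling. ICML, 2024.

[HDH+24] X. Huang, H. Dong, Y. Hao, Y. Ma, T. Zhang. Reverse diffusion Monte Carlo. ICLR, 2024.

[HMP24] B. Huang, A. Montanari, H. T. Pham. Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. Preprint, 2024.

[HMRW24] B. Huang, S. Mohanty, A. Rajaraman, D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075.

[HRT24] Y. He, K. Rojas, M. Tao. Zeroth-order sampling methods for non-log-concave distributions. NeurIPS, 2024.

[HZ25] Y. He, C. Zhang. On the query complexity of sampling from non-log-concave distributions. COLT, 2025.

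[Jar97] C. Jarzynski. Nonequilibrium equality for free energy differences. Phys. Rev. Lett., 1997.

[Kas77] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR, 1977.

[Kel26] J. Kellermann. Total variation guarantees for sampling with stochastic localization. arXiv:2603.29555.

[KV25] Y. Kook, S. Vempala. Zeroth-order logconcave sampling. arXiv:2507.18021.

[MV25] A. Montanari, V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028.

[OR07] F. Otto, M. Reznikoff. A new criterion for the logarithmic Sobolev inequality and two applications. J. Funct. Anal., 2007.

[VW19] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.

## Organization of the Appendix

Appendix A proves Theorems 3.1 and 3.2, and then the lemmas on which they rest. Appendix B proves Proposition 3.4, and Appendix C proves Theorem 4.2.

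## A Proofs of the main results

Throughout, $\lambda$ and $d$ are sufficiently large in terms of $\varepsilon$ alone. We use the Chernoff bound
$$\mathbb P(\chi_d^2>Rd)\le e^{-Rd/4},\qquad R\ge6.\tag{5}$$

### A.1 Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1(ii).** Put $\tau=1/(1+t)$, $v=\tau\ell^2/2$ and $\Sigma=\tau A^2-vI$. Then $\ell^{3/2}/4\le v\le\ell^2$ and $vI\preceq\Sigma\preceq\lambda^{10}I$.

Under $q_t(\cdot|y)$, the law of $\theta=Ax$ is the second marginal of the density proportional to
$$\exp\Big(-\tfrac12\big\|\Sigma^{-1/2}(\varphi-\tau Ay)\big\|^2\Big)\,\mathcal N(\theta,\varphi,v)\,G(\theta).$$
The marginal $\nu$ of $\varphi$ is proportional to the first factor times $\prod_ig_v(\varphi_i)$, where
$$g_v(\varphi)=\sum_{j\in\mathbb Z}r^{|j|}e^{-2vj^2}e^{2ij\varphi}.$$
Uniformly on $\mathbb R$, we have $|(\log g_v)''|=O(e^{-2v})\le\lambda^{-20}$. Hence
$$-\nabla^2\log\nu\succeq(1-\lambda^{-10})\Sigma^{-1},\qquad C_{\rm LS}(\nu)\le2\lambda^{10}.$$

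Given $\varphi$, the coordinates of $\theta$ are independent. By Holley–Stroock and tensorization, their joint law has LSI constant at most $v\lambda^2$. The mixed Hessian of the log-density is $I/v$. Lemma A.2 below therefore bounds the joint LSI constant by
$$v\lambda^2+2\lambda^{10}(1+\lambda^4)\le3\lambda^{14}.$$
Since $\|A^{-1}\|=1/\ell$, the claimed LSI follows.

For the covariance, let $D=\operatorname{diag}((\log g_v)''(\varphi_i))$. The map $\varphi\mapsto\mathbb E[\theta|\varphi]$ has Jacobian $I+vD$, and $\operatorname{Cov}(\theta|\varphi)=v(I+vD)$. For every vector $e$,
$$\|\Sigma^{1/2}vDe\|\le\lambda^{-14}\|\Sigma^{1/2}e\|.$$
The Brascamp–Lieb variance inequality for $\nu$ and the law of total variance give
$$\operatorname{Var}\langle e,\theta\rangle\le v(1+\lambda^{-19})\|e\|^2+\frac{(1+\lambda^{-14})^2}{1-\lambda^{-10}}\langle e,\Sigma e\rangle\le\Big(1+\frac1\lambda\Big)\tau\|Ae\|^2 .$$
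This is the covariance bound. By (1), $-\nabla^2\log p_t\succeq\frac{1-t/\lambda}{t(1+t)}I$, which gives the last claim. ∎

**Proof of Theorem 3.1(i).** Let $U=-\log g$. Since $\cos^2\theta+\lambda^2\sin^2\theta\ge\max\{1,\lambda|\sin2\theta|\}$, differentiation gives $|U'|\le\lambda$ and $|U''|\le3\lambda^2$. Therefore
$$\|\nabla f(x)-x\|\le\lambda^6\sqrt d,\qquad\|\nabla^2f-I\|\le3\lambda^{12}.\tag{6}$$
The target is even, so (ii) with $t=0$ and $y=0$ gives $\mathbb E\|X\|^2\le2d$. The other two bounds follow from (6). ∎

**Proof of Theorem 3.1(iii).** Take $s=t$ and write $q=q_s(\cdot|Y_s)$. Lemma 3.6 gives $\mathbb E\,q(S^c)\le2\omega$. By (3) and Lemma 3.7 with $\zeta=\ell$, the expected mass of the heaviest cluster is at most $4e^{d/\lambda}(e/\lambda)^{d/3}\le\omega$. By Markov's inequality, with probability at least $1-3\sqrt\omega$, the set $S^c$ and every cluster have mass at most $\sqrt\omega\le1/6$.

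On this event, some union $S_1$ of clusters has mass in $[1/3,1/2]$, and then $q(S\setminus S_1)\ge1/3$. Different clusters are at distance at least $\lambda^{-5}\rho\sqrt d\ge\lambda^{-5}$. Thus
$$F=\min\{1,\lambda^5\operatorname{dist}(\cdot,S_1)\}$$
equals $0$ on $S_1$ and $1$ on $S\setminus S_1$. Its gradient vanishes almost everywhere on $S$. Hence $\operatorname{Var}_qF\ge1/9$ and $\mathbb E_q\|\nabla F\|^2\le\lambda^{10}\sqrt\omega$. It follows that $C_{\rm P}(q)\ge\lambda^{\rho d/50}$. ∎

**Proof of Theorem 3.2.** Choose $c\le\rho/80$, so that the number $N=M|\mathcal K|$ of moves is at most $\omega^{-1/4}$. Write $x_0=X_0^{k_0}$. In the first three steps we assume $\alpha=0$, and denote the resulting law by $\mathbb P$. Let $E$ be the event that the points $X_j^k$, for $k\in\mathcal K$ and $0\le j\le M$, do not all lie in one cluster.

*Step 1: a stationary comparison process.* Under $\mathbb P$, given $X$ and everything up to the end of step $k$, the increment $Y_{t_{k+1}}-Y_{t_k}$ has law $\mathcal N(\delta_kX,\delta_kI)$. Define $\mathbb Q$ by replacing this law with $\mathcal N(\delta_kX_M^k,\delta_kI)$ for $k\ge k_0$. All other rules are unchanged.

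We claim that $(\mathcal H_k,X_j^k)$ has the same law under $\mathbb Q$ as $(\mathcal H_k,X)$ under $\mathbb P$. This holds for $(k,j)=(k_0,0)$. A MALA move preserves it, because its step size is determined by $\mathcal H_k$ and it leaves $q_{t_k}(\cdot|Y_{t_k})$ invariant. The passage from $k$ to $k+1$ preserves it by the definition of $\mathbb Q$.

Lemmas 3.6 and 3.8 therefore apply to every move under $\mathbb Q$. The gradient at its start is too large with probability at most $\omega$. If it is not, a jump between clusters has probability at most $\omega$. The endpoint is outside $S$ with probability at most $2\omega$. Including the starting point, we get $\mathbb Q(E)\le(4N+2)\omega\le6N\omega$.

*Step 2: change of measure.* Let $k^*$ be the first step in which $E$ occurs, or $\max\mathcal K$ if it does not occur. On the $\sigma$-field generated by $X$ and the process up to the end of step $k^*$,
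$$\mathcal L:=\frac{d\mathbb P}{d\mathbb Q}=\exp\sum_{k_0\le k<k^*}\Big(\sqrt{\delta_k}\,\langle X-X_M^k,\xi_k\rangle-\frac{\delta_k}2\|X-X_M^k\|^2\Big).$$
Here the $\xi_k$ are the standard Gaussian innovations of $Y$ under $\mathbb Q$.

For $k<k^*$ we have $X_M^k\in S$. So on $\{X\in S\}$,
$$\sum_{k_0\le k<k^*}\delta_k\|X-X_M^k\|^2\le\frac s{32}\cdot\frac{4\rho\ell d}{5s}=\log\omega^{-1/2}.$$
The square $\mathcal L^2$ is the exponential of this sum times a stopped exponential martingale of mean one. Thus $\mathbb E_{\mathbb Q}[\mathcal L^2\mathbf 1_{X\in S}]\le\omega^{-1/2}$. By Cauchy–Schwarz,
$$\mathbb P(E)\le2\omega+\big(6N\omega\cdot\omega^{-1/2}\big)^{1/2}\le5\omega^{1/8}.$$

*Step 3: the error from an exact start.* Fix $k\in\mathcal K$ and write $u=u_{t_k}(Y_{t_k})$. Outside $E$, (3) gives
$$\|\hat u_k-u\|\ge\|Q(x_0-u)\|-\lambda^{-5}\sqrt d .$$
For $\zeta\in[\varepsilon/4,\ell]$, consider the event
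$$F_\zeta=\Big\{\|\hat u_k-u\|^2\le\Big(1-\frac\varepsilon2\Big)\frac{e^{-\zeta}d}{1+s}\Big\}.$$
We have $e^{-\zeta}/(1+s)\ge\lambda^{-3}$ and $d'\ge(1-\varepsilon/3)d$. Hence $F_\zeta\setminus E$ implies $\|Q(x_0-u)\|^2\le e^{-\zeta}d'/(1+s)$.

Given $\mathcal H_{k_0}$, the point $x_0$ has law $q_s(\cdot|Y_s)$ and is independent of $u$. Lemma 3.7 yields
$$\mathbb P(F_\zeta)\le5\omega^{1/8}+4e^{d/\lambda-d\psi(\zeta)/3}\le e^{-c_1\zeta d}$$
for some $c_1=c_1(\varepsilon)>0$. The last step uses $\zeta\le\ell$ and the fact that $\psi(\zeta)/\zeta$ is increasing.

*Step 4: general starts.* Let $\mathbb P^\mu$ be the law with start $\mu$. The chain rule gives $\mathrm{KL}(\mathbb P^\mu\|\mathbb P)=\alpha d$. Put $C=8/(c_1\varepsilon)$ and $\zeta=\varepsilon/4+C\alpha$. Then $\zeta\le\ell$ if $c\le1/(2C)$. Data processing for the indicator of $F_\zeta$ gives
$$\mathbb P^\mu(F_\zeta)\le\frac{\alpha d+\log2}{c_1\zeta d}\le\frac\varepsilon4 .$$
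The first claim follows, since $(1-\varepsilon/4)(1-\varepsilon/2)e^{-\varepsilon/4}\ge1-\varepsilon$. If $T\ge2s$, then $\sum_{k\in\mathcal K}\delta_k\ge s/32$, which gives the second claim. ∎

### A.2 The choice of the projection

For $I\subset\{1,\dots,d\}$, let $z_I$ be the vector $z$ with the coordinates outside $I$ set to zero.

**Lemma A.1.** *There are $\rho=\rho(\varepsilon)\in(0,1/8]$ and a projection $P$ of rank $\lceil\varepsilon d/4\rceil$ such that*
$$\rho\|z\|\le\|Pz\|+\|z_{I^c}\|\qquad\text{for all }z\in\mathbb R^d\text{ and }|I|\le\rho d,\tag{7}$$
$$\Theta:=\sum_{j\in\mathbb Z^d}r^{\|j\|_1}\exp\big(-2\lambda^{-3}\|Aj\|^2\big)\le4e^{d/\lambda}.\tag{8}$$

*Proof.* Let $\Pi$ be a uniformly random projection of rank $m$, let $e$ be a unit vector, and let $\eta\le1/2$. With independent chi-square variables,
$$\mathbb P(\|\Pi e\|\le\eta)\le\mathbb P(\chi_m^2\le2\eta^2\chi^2_{d-m})\le\mathbb E\,e^{\chi^2_{d-m}/4-\chi_m^2/(8\eta^2)}\le2^d\eta^m.\tag{9}$$

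Choose $P$ uniformly at random, and put $\eta=80^{-8/\varepsilon}$ and $\rho=\eta/3\le\varepsilon/8$. For each $I$ with $|I|\le\rho d$, take an $\eta/2$-net of the unit sphere of $\mathbb R^I$ with at most $(5/\eta)^{\rho d}$ points. By (9), the probability that some net point has $\|Pe\|\le\eta$ is at most
$$2^d(5/\eta)^{\rho d}\,2^d\eta^{\varepsilon d/4}\le(20\eta^{\varepsilon/8})^d=4^{-d}.$$
Outside this event, $\frac\eta2\|z_I\|\le\|Pz_I\|\le\|Pz\|+\|z_{I^c}\|$, which implies (7).

For (8), a term with $\|Qj\|\ge\lambda^{-3}\|j\|$ is at most $e^{-2\lambda\|j\|^2}$. By (9) and $d'\ge2d/3$, a given $j$ violates this condition with probability at most $2^d\lambda^{-2d}$. Since $\sum_jr^{\|j\|_1}=\lambda^d$,
$$\mathbb E\,\Theta\le(1+3e^{-2\lambda})^d+(2/\lambda)^d\le2e^{d/\lambda}.$$
So (8) holds with probability at least $1/2$, and some $P$ satisfies both conditions. ∎

### A.3 Proofs of Lemmas 3.6, 3.7 and 3.8

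We record three consequences of Fourier expansion. First,
$$Z=\sum_{j\in\mathbb Z^d}r^{\|j\|_1}e^{-2\|Aj\|^2}\ge1.$$
Second, for any Gaussian vector $\xi'$ with covariance at least $\lambda^{-3}I$,
$$\mathbb E\,G(A\xi')\le\Theta.\tag{10}$$
Third, a real Gaussian with standard deviation $\sigma$, reduced modulo $\varpi$, has density at most
$$\frac1\varpi\sum_{j\in\mathbb Z}e^{-2\sigma^2j^2}\le\frac1\varpi\Big(1+\frac2\sigma\Big).\tag{11}$$
For $\sigma=1$, the left side of (11) is less than $2/\varpi$.

Call a coordinate $i$ *bad* for $x$ if $|\sin(Ax)_i|>\lambda^{-3/4}$, and *good* otherwise.

**Proof of Lemma 3.6.** Since $X-Y_s/s=-B_s/s$, the first condition in $S$ fails with probability at most $\omega$, by (5).

For the second condition, we use $g\le1/(\lambda\sin^2)$. The mean of $g\,\mathbf 1\{|\sin|>\lambda^{-3/4}\}$ over a period is therefore at most $\lambda^{-1/4}$.

Since $A^2\succeq I$, for $\xi\sim\gamma$ the vector $A\xi$ is distributed as the sum of a standard Gaussian and an independent Gaussian $\varphi$. Given $\varphi$, its coordinates are independent. By (11), each factor $g$ then has mean at most $2$, and at most $2\lambda^{-1/4}$ when restricted to the bad set. Using $Z\ge1$ and summing over the possible sets of bad coordinates,
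$$\mathbb P(X\text{ has more than }\rho d/4\text{ bad coordinates})\le4^d\lambda^{-\rho d/16}\le\omega .$$

Now let $x,x'\in S$, and suppose that $z=A(x-x')$ satisfies $\|z\|\le\rho\sqrt d$. Since $s\ge\ell^4$,
$$\|Pz\|\le2\ell\sqrt{\rho\ell d/(5s)}\le\sqrt{d/\ell}.$$
Let $I$ consist of the coordinates that are bad for $x$ or $x'$, or have $|z_i|>1$. Then $|I|\le\rho d/2+\rho^2d\le\rho d$. For $i\notin I$, we have $|\sin z_i|\le2\lambda^{-3/4}$ and $|z_i|\le1$, so $|z_i|\le3\lambda^{-3/4}$. By (7),
$$\|z\|\le\rho^{-1}\big(\ell^{-1/2}+3\lambda^{-3/4}\big)\sqrt d\le\rho\sqrt d/4 .$$

Hence $\|A(x-x')\|\le\rho\sqrt d$ defines an equivalence relation on $S$. Its classes are the clusters. They are separated subsets of the compact set $S$, so they are compact and finite in number. ∎

**Proof of Lemma 3.7.** Put $\tau=1/(1+s)$ and $\eta=e^{-\zeta}$. The joint density of $(Y_s,X)$ is
$$p_s(y)\,q_s(x|y)=Z^{-1}\,\mathcal N\big(y,0,s(1+s)\big)\,\mathcal N(x,\tau y,\tau)\,G(Ax).$$
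With $\beta=(1/\eta-1)/\tau$, we have
$$\mathbf 1\{\|Q(x-z)\|^2\le\eta\tau d'\}\le e^{(1-\eta)d'/2}\,e^{-\beta\|Q(x-z)\|^2/2}.$$
The function $\mathcal N(x,\tau y,\tau)\,e^{-\beta\|Q(x-z)\|^2/2}$ has integral at most $\eta^{d'/2}$. It is a multiple of a Gaussian density with covariance $\tau P+\eta\tau Q\succeq\lambda^{-3}I$.

By (10), uniformly in $z$, the posterior mass in question multiplied by $p_s(y)$ is at most
$$\mathcal N\big(y,0,s(1+s)\big)\,\Theta\,e^{-d'\psi(\zeta)/2}.$$
Integrating over $y$ and using (8) and $d'\ge2d/3$ proves the lemma. ∎

**Proof of Lemma 3.8.** Let $x'$ be the proposed point and put $\sigma=\lambda^5\sqrt{2h}$.

*Small steps.* If $\sigma\le\lambda^{-5/8}$, then
$$\|A(x'-x)\|\le\sigma^2\lambda\sqrt d+\sigma\|\xi\|\le\lambda^{-1/4}\sqrt d+\lambda^{-5/8}\|\xi\|.$$
This exceeds $\rho\sqrt d$ only if $\|\xi\|^2>\lambda d$, which has probability at most $\omega$ by (5).

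*Large steps.* Let $\sigma>\lambda^{-5/8}$ and condition on $P\xi$. Then $Ax'$ is a fixed vector plus $\sigma Q\xi$. Since $\operatorname{Tr}P\le d/3$, at least $d/3$ indices have $Q_{ii}\ge1/2$. If $x'\in S$, at least $d/4$ of these are good.

The set $\{|\sin|\le\lambda^{-3/4}\}$ has length at most $\varpi\lambda^{-3/4}$ per period. By (11), an index with $Q_{ii}\ge1/2$ is good with probability at most $4\lambda^{-1/8}$.

We now use the geometric Brascamp–Lieb inequality [Bal89] in its Gaussian form. If unit vectors $a_i$ and weights $c_i>0$ satisfy $\sum_ic_ia_ia_i^\top=Q$, then for nonnegative functions $F_i$,
$$\mathbb E\prod_iF_i(\langle a_i,\xi\rangle)^{c_i}\le\prod_i\big(\mathbb E\,F_i(\langle a_i,\xi\rangle)\big)^{c_i}.$$
Apply it to indicator functions, with $c_i=Q_{ii}$ and $a_i$ the normalized $i$-th column of $Q$, omitting zero columns. Summing over the possible sets of good indices gives
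$$\mathbb P(x'\in S)\le2^d\,(4\lambda^{-1/8})^{d/8}\le\omega .$$

*The gradient.* By (6), $\|\nabla_x\log q_t(X|Y_t)\|\le\|B_t-X\|+\lambda^6\sqrt d$. Since $\pi\le\lambda^d\gamma$, the first term exceeds $\lambda^6\sqrt d$ with probability at most $\lambda^d\,\mathbb P\big((1+t)\chi_d^2>\lambda^{12}d\big)\le\omega$. ∎

### A.4 A two-scale criterion

The following criterion is standard, see [OR07], [BB19]. We include the proof to fix the constants.

**Lemma A.2.** *Let $\mu(\varphi,\theta)$ be a smooth positive density whose logarithm has bounded Hessian, with $\|\nabla_\varphi\nabla_\theta\log\mu\|\le J$. Suppose that its first marginal $\nu$ has LSI constant at most $C_0$, and that all conditional laws $\mu_\varphi$ have LSI constant at most $C_1$. Then*
$$C_{\rm LS}(\mu)\le C_1+C_0(1+C_1^2J^2).$$

*Proof.* Let $H(\varphi)=\mathbb E_{\mu_\varphi}F^2$. Then
$$\nabla H=2\,\mathbb E_{\mu_\varphi}[F\nabla_\varphi F]+\operatorname{Cov}_{\mu_\varphi}(F^2,\nabla_\varphi\log\mu).$$
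The component of $\nabla_\varphi\log\mu$ along any unit vector is $J$-Lipschitz in $\theta$. Herbst's bound and the variational formula for entropy therefore bound the norm of the covariance by
$$J\big(2C_1H\operatorname{Ent}_{\mu_\varphi}F^2\big)^{1/2}\le2C_1J\big(H\,\mathbb E_{\mu_\varphi}\|\nabla_\theta F\|^2\big)^{1/2}.$$
By Cauchy–Schwarz, $\|\nabla\sqrt H\|^2\le(1+C_1^2J^2)\,\mathbb E_{\mu_\varphi}\|\nabla F\|^2$. It remains to apply the two LSIs to
$$\operatorname{Ent}_\mu F^2=\mathbb E_\nu\operatorname{Ent}_{\mu_\varphi}F^2+\operatorname{Ent}_\nu H.\qquad∎$$

## B Importance sampling

**Proof of Proposition 3.4.** Let $q$ be the posterior density of $\xi=\sqrt t\,(X-Y_t/t)$. Unconditionally, $\xi$ is a standard Gaussian. We have $-\nabla^2\log q\preceq(1+L/t)I$. Integrating the resulting quadratic lower bound for $\log q$ around any point gives
$$\sup q\le\Big(\frac{1+L/t}{2\varpi}\Big)^{d/2}.$$

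Draw $\xi_1,\dots,\xi_M$ uniformly from the centered ball of radius $R=\sqrt{6d}$, whose volume is $V\le(12\varpi e)^{d/2}$. The weights $w_j=Vq(\xi_j)$ are at most $W=(6e(1+L/t))^{d/2}$. The estimator $\hat\xi=\sum_jw_j\xi_j/\sum_jw_j$ does not require the normalization of $q$. Since $\|\hat\xi\|\le R$,
$$\|\hat\xi-\mathbb E_q\xi\|\le\Big\|\frac1M\sum_jw_j\xi_j-\mathbb E_q\xi\Big\|+R\,\Big|\frac1M\sum_jw_j-1\Big|.$$
Given $Y_t$, each of the two errors on the right has variance at most $R^2W/M$ and bias at most $\mathbb E_q[\|\xi\|\mathbf 1_{\|\xi\|>R}]$.

For the stated $M$, we have $W/M\le e^{-d/2}$. By (5) and Cauchy–Schwarz, $\mathbb E[\|\xi\|^2\mathbf 1_{\|\xi\|>R}]\le\sqrt3\,d\,e^{-3d/4}$. Hence
$$\mathbb E\|\hat\xi-\mathbb E_q\xi\|^2\le4\big(\sqrt6+3^{1/4}\big)^2d\,e^{-d/2}\le60\,d\,e^{-d/2}.$$
The required estimator is $Y_t/t+\hat\xi/\sqrt t$. ∎

## C Proof of Theorem 4.2

We take $a$ large in terms of $\Delta$ and $c_0$, and then $n$ large. Write $X=(V,W)$ and $Y=(Y^v,Y^w)$. Since the sine is odd, (4) integrates to one, $V\sim\gamma$, and $\mathbb E W_i^2=1$. We use the identity
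$$\int\mathcal N(w,m,\tau)\sin(aw)\,dw=e^{-a^2\tau/2}\sin(am).\tag{12}$$

**Proof of (i).** The logarithm of each of the $N$ factors in (4) depends on four coordinates and has second derivatives $O(a^4)$. Each coordinate occurs in at most $\Delta$ factors. So $\|\nabla^2f\|=O(\Delta a^4)$.

Let $t\le a$ and $\tau=1/(1+t)$. By (12), the $v$-marginal of $q_t(\cdot|y)$ is proportional to
$$\mathcal N(v,\tau y^v,\tau)\prod_i\Big(1+\tfrac12e^{-a^2\tau/2}\sin(a\tau y_i^w)\,\chi_i(v)\Big).$$
The logarithm of the product has Hessian of norm $O(\Delta a^4e^{-a/4})\le1/2$. This marginal therefore has LSI constant at most $2$. Given $v$, the $w_i$ are independent, with LSI constants at most $3$ by Holley–Stroock. Lemma A.2 gives a bound independent of $n$, $t$ and $y$. ∎

**Proof of (ii).** Write $t=t_k$ and $\tau=1/(1+t)$, so that $1/2\le a^2\tau\le1$.

*Step 1: the posterior mean beats the linear estimator.* Let $m=\tau Y_t^w$, so that $\mathbb E\|W-m\|^2=\tau N$. Put $\eta=\frac12e^{-a^2\tau/2}\ge0.3$. By (12), given $V$, the $m_i$ are independent with densities
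$$\mathcal N(m_i,0,1-\tau)\big(1+\eta\chi_i(V)\sin(am_i)\big).$$
Hence $m$ has density $\mathcal N(m,0,1-\tau)\,\Phi(am)$, where
$$\Phi(\phi)=\mathbb E\prod_i\big(1+\eta\chi_i(V)\sin\phi_i\big).$$
Differentiating the Gaussian convolution gives
$$\mathbb E[W|m]=m+a\tau\,(\nabla\log\Phi)(am).\tag{13}$$

Let $\nu$ be the law of $\mathcal N(0,a^2(1-\tau)I_N)$ modulo $2\varpi$. Then $am$ modulo $2\varpi$ has law $\Phi\nu$. The uniform law on the circle has LSI constant $1$ [BGL14], and the density of each factor of $\nu$ varies by a factor of at most $2$. So $C_{\rm LS}(\nu)\le2$, and
$$\mathbb E_{\Phi\nu}\|\nabla\log\Phi\|^2\ge\operatorname{Ent}_\nu\Phi .$$

To bound this entropy from below, consider
$$\mathcal T(\phi)=\max_{s\in\{\pm1\}^n}\sum_i\sin\phi_i\prod_{j\in J_i}s_j .$$
Put $c_1=1/300$. The choice $s_j=\operatorname{sign}\sin(a^2V_j)$ gives
$$\mathbb E_{\Phi\nu}\mathcal T\ge\eta N\big(\mathbb E|\sin(a^2V_1)|\big)^3\,\mathbb E_\nu\sin^2\phi_1\ge0.3\cdot3^{-4}N\ge c_1N.$$
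Hoeffding's lemma gives $\mathbb E_\nu e^{c_1\mathcal T}\le2^ne^{c_1^2N/2}$. By the variational formula for entropy,
$$\operatorname{Ent}_\nu\Phi\ge c_1^2N/2-n\log2\ge4n.$$

With (13), we get $\mathbb E\|\mathbb E[W|m]-m\|^2\ge4a^2\tau^2n\ge2\tau n$. Let $u^w$ be the $w$-part of $u_t(Y_t)$. Conditioning on all of $Y_t$ can only reduce the error, so
$$\mathbb E\|W-u^w\|^2\le\tau(N-2n).$$

Suppose now that $\mathbb E\|\hat u-u_t(Y_t)\|^2\le\tau n$. By orthogonality, $\mathbb E\|W-\hat u^w\|^2\le\tau(N-n)$. By Markov's inequality, the event
$$F=\big\{\|W-\hat u^w\|^2\le\tau(N-n/2)\big\}$$
has probability at least $n/(2N)$.

*Step 2: the observation of $V$ is almost uninformative.* The pair $(W,Y^w)$ depends on $(V,Y^v)$ only through the phases $a^2V_j$ modulo $2\varpi$. Given $Y^v$ up to time $t$, the $V_j$ are independent Gaussians of variance $\tau$. By Fourier expansion, the density of each phase is within a factor $1\pm3e^{-a^2/4}$ of the uniform density, with or without this conditioning.

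The joint law of $(W,Y^w)$ and $Y^v$, up to time $t$, is therefore at most $e^{\epsilon_an}$ times the product of its two marginals, where $\epsilon_a\to0$ as $a\to\infty$. Under that product law, $F$ has probability at least $\frac n{2N}e^{-\epsilon_an}$.

*Step 3: the distinguisher.* On input $\beta\in\{\pm1\}^N$, draw independent $V',V''\sim\gamma$ in $\mathbb R^n$. Then draw the $W_i$ independently with densities
$$\gamma(w)\big(1+\beta_i|\chi_i(V')|\sin(aw)\big).$$
Generate the observations $\mathcal H_k$ of the vector $(V'',W)$, run the estimator, and accept if $F$ holds.

Suppose that $\beta$ consists of noisy parities. The variables $s_j|\sin(a^2V'_j)|$ are jointly distributed as $\sin(a^2V_j)$, and averaging over $e_i$ produces the factor $\frac12$ in (4). The simulation thus has exactly the product law of Step 2.

Suppose instead that $\beta$ is uniform. Then $W\sim\gamma$, so given the observations, $W$ is Gaussian with covariance $\tau I$. Among balls of a given radius, a Gaussian gives the most mass to the one centered at its mean. The acceptance probability is therefore at most
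$$\mathbb P(\chi_N^2\le N-n/2)\le e^{-c_2n},\qquad c_2=10^{-6}/16 .$$

Choose $a$ so that $\epsilon_a<\min\{c_0,c_2\}$. For large $n$, the advantage exceeds $2e^{-c_0n}$.

The reduction only samples from explicit one-dimensional densities and performs arithmetic. It can be implemented in finite precision, with error probability $o(e^{-c_0n})$, by a circuit of size polynomial in $n$ and in the size of the estimator. If the latter is at most $e^{cd}$ with $c$ small, this contradicts Assumption 4.1. Hence
$$\mathbb E\|\hat u-u_t(Y_t)\|^2>\tau n=\frac{d}{(10^6+1)(1+t)}.\qquad∎$$
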